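# Free Exploration in Cascading Bandits on a Once-Perturbed Catalog: A Sharp Threshold in the List Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when showing a list of $K$ items makes deliberate exploration unnecessary in a $d$-dimensional linear cascading bandit with a fixed catalog of $L$ items. Suppose that the catalog is arbitrary and bounded, and is perturbed once by small Gaussian noise of scale $\sigma$. For $K\ge d$ we prove a high-probability lower bound on the smallest eigenvalue of the top-$K$ list that holds in every ranking direction at once. It follows that, for fixed $\epsilon>0$, $K\ge(1+\epsilon)d$ and click probabilities at most $1/2$, greedy ranking has regret $\mathrm{poly}(K,1/\sigma,\ln L,\ln T)\sqrt T$ for all user vectors simultaneously. This threshold is sharp. If $K\le(1+o(1))d$, then for some catalog, an inverse-polynomial $\sigma$ and a user vector chosen after the perturbation, greedy ranking suffers inverse-polynomial regret per round for superpolynomially many rounds. We also treat fixed catalogs with no perturbation. There, single-user linear Thompson sampling with variance parameter $\tilde\Theta(1+d/K)$ has frequentist regret $\tilde O(\sqrt{d(d+K)T\min\{d,\ln L\}}+d^2K)$, with no eigenvalue assumption.

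## 1 Introduction

In the cascade model, a user reads a ranked list from the top and stops at the first attractive item. One list can therefore return feedback on many items. When click probabilities are linear in $d$ item features, this feedback might reveal every direction of the feature space. A system could then rank by its current estimate and never explore on purpose.

Zhu, Huang and Xu [22] base their analysis of collaborative cascading Thompson sampling on this intuition. They assume that the second-moment matrix of the examined items has its smallest eigenvalue bounded below, arguing that the lower positions of a list are examined often enough. On a fixed catalog, however, the examined items are chosen by the algorithm, and the assumption can fail. If $K<d$ and the optimal set of items is unique, a learner with $o(T)$ regret makes only $o(T)$ observations in the directions orthogonal to that set. With repeated feature vectors, the same can happen for any $K$.

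We determine when the intuition is correct. Following smoothed analysis [18], an adversary chooses the catalog and each item is perturbed once, before learning begins. The user vector may be chosen afterwards. We prove three results.

1. **Long lists explore for free.** For $K\ge d$, with high probability, every list obtained by sorting a nonzero linear score has smallest eigenvalue at least $\mathrm{poly}(K,1/\sigma,\ln L)^{-K/(K-d+1)}$. For $K\ge(1+\epsilon)d$ and click probabilities at most $1/2$, this gives $\sqrt T$ regret with a polynomial coefficient, even for greedy ranking. The result extends to unknown user clusters under uniform arrivals, cluster separation and a lower bound on the no-click probability.

2. **Spanning is not enough.** At $K=d$ every list spans $\mathbb R^d$ almost surely. Yet, for an inverse-polynomial $\sigma$, greedy ranking can show a wrong list for $d^{\Omega(d)}$ rounds. For $0\le K-d=o(d)$ the delay is $d^{\Omega(d/(K-d+1))}$, which matches the exponent above. A polynomial guarantee therefore holds exactly when $K$ exceeds $d$ by a constant fraction of $d$.

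3. **Without perturbation, little sampling variance is needed.** Standard analyses of linear Thompson sampling multiply the posterior covariance by about $d$. For one user and any bounded fixed catalog, a factor $\tilde\Theta(1+d/K)$ suffices. For $K\ge d$ this gives the $\tilde O(d\sqrt{KT})$ rate stated in [22], with polylogarithmic inflation and no eigenvalue assumption.

Section 2 reviews earlier work. Section 3 gives the model, the algorithm and the theorems. Section 4 contains the proofs, and Section 5 concludes.

## 2 Related Work

Kveton et al. [12] introduced cascading bandits, and Zong et al. [23] proposed the linear algorithms CascadeLinUCB and CascadeLinTS. Zhong, Cheung and Tan [21] proved a bound of $\tilde O(dK\sqrt{T\min\{d,\ln L\}})$ for a linear Thompson sampler. Vial et al. [20] showed that the small variance of rare clicks can be exploited. Their variance-weighted UCB algorithm has regret $\tilde O(\sqrt{d(d+K)T})$, which Liu et al. [16] improved to $\tilde O(d\sqrt T)$. Our Theorem 4 improves the leading term of [21] by a factor of order $\min\{K,\sqrt{dK}\}$. For catalogs of polynomial size, its leading term matches [20], although the regression is unweighted.

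For single-item recommendations, Agrawal and Goyal [4] and Abeille and Lazaric [3] analyzed Thompson sampling with inflated variance. Hamidi and Bayati [8] showed that it can fail without inflation. Inflation can be avoided on smooth, strongly convex action sets [2], or by refreshing the sampling mean only occasionally [7]. Theorem 4 uses neither curvature nor a modified sampler.

Greedy algorithms are known to succeed when the contexts are diverse [5] or freshly perturbed in each round [10]. Bounded regret is possible when the optimal actions of the different contexts span the space [9]. Online clustering of bandits likewise draws its eigenvalue growth from fresh random items [6,13] or fresh perturbations [14]. These arguments use new contexts in every round. Here the same items return in every round, and the ranking direction depends on their perturbations. We know of no earlier threshold in the list length for this setting.

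The closest work is [22], whose eigenvalue assumption prompted our question. Our proofs also borrow several tools:

- conditioning a selected Gaussian item on a half-space [10];
- net bounds for rectangular random matrices [17];
- the second moment method for vector balancing [11,19];
- the convexity argument for optimism [3];
- offset processes for the square loss [15].

## 3 Preliminaries

### 3.1 Problem Settings

The catalog consists of $L\ge K$ items with known features $x_1,\dots,x_L\in\mathbb R^d$. Different items may have equal features. A list is an ordered tuple of $K$ different items. A user with vector $\theta$ examines the list in order, clicks an examined item $x$ independently with probability $x^\top\theta$, and stops at the first click. The learner observes the outcome $y\in\{0,1\}$ of each examined item.

There are $u$ users in $m$ unknown clusters. Users in one cluster share a vector, and the vectors of different clusters are at distance at least $\gamma$. The user $i_t$ of round $t$ is drawn uniformly and independently. The case $u=1$ is the ordinary linear cascading bandit.

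Write $[r]$ for the projection of $r\in\mathbb R$ onto $[0,1]$, and set
$$q(X,v)=\prod_{x\in X}\bigl(1-[x^\top v]\bigr).$$
Thus $q(X,\theta)$ is the probability of no click. If $X_t$ is the list of round $t$, the regret is
$$R(T)=\sum_{t=1}^T\Bigl(q(X_t,\theta_{i_t})-\min_Xq(X,\theta_{i_t})\Bigr).$$
Its expectation is taken with the catalog and the user vectors fixed.

### 3.2 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_V=\sqrt{x^\top Vx}$, $r^+=\max\{r,0\}$ and $\ell=\ln(8uKT)$. The letters $c,C$ and the constants in $O(\cdot)$ are absolute, and $\tilde O$ hides logarithmic factors.

A *top set* is a set of $K$ items with the largest scores $x^\top v$ for some $v\ne0$, with ties broken in any way. A catalog is *$\rho$-spanning* if $\lambda_{\min}(\sum_{x\in S}xx^\top)\ge\rho$ for every top set $S$.

**Assumption 1 (Items and user vectors).** All items satisfy $\|x\|\le2$. Every user vector is *admissible*, meaning that $\|\theta\|\le1$ and $0\le x^\top\theta\le1$ for all items. This is assumed in every regret bound.

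**Assumption 2 (One-time perturbation).** The items are $x_j=a_j+\sigma\xi_j$, where the base items satisfy $\|a_j\|\le1$ and the $\xi_j\sim\mathcal N(0,I_d)$ are independent. For a given $\delta\in(0,1/2]$, we set $\ell_0=\ln(8L/\delta)$ and require $0<\sigma\le(\sqrt d+\sqrt{2\ell_0})^{-1}$. This is assumed only where stated.

### 3.3 Cascading Thompson Sampling and Greedy Ranking

Algorithm 1 is the graph-based sampler of [22], with edges deleted according to confidence radii. For $u=1$ it is ordinary linear Thompson sampling. For $\alpha=0$ it is greedy ranking.

> **Algorithm 1.** Input: $\alpha\ge0$. Start from the complete graph on the users. In round $t$:
>
> 1. Collect all past observations $(x,y)$ of the users in the connected component of $i_t$. Set $V_t=I+\sum xx^\top$ and $\hat\theta_t=V_t^{-1}\sum xy$.
> 2. Sample $\tilde\theta_t\sim\mathcal N(\hat\theta_t,\alpha V_t^{-1})$.
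> 3. Show the $K$ items with the largest scores $x^\top\tilde\theta_t$, in decreasing order. If $\tilde\theta_t=0$, rank by a fixed nonzero vector.
> 4. Compute $V^{(i)}$ and $\hat\theta^{(i)}$ from each user's own observations, and set $r_i=2\sqrt{d\ell/\lambda_{\min}(V^{(i)})}$. Delete every edge $(i,j)$ with $\|\hat\theta^{(i)}-\hat\theta^{(j)}\|>r_i+r_j$.

**Theorem 1 (All top sets span).** *Let $K\ge d$, let Assumption 2 hold, and put $Q=K\ell_0/(\sigma\delta)$. With probability at least $1-\delta$, all items have norm at most $2$ and the catalog is $\rho$-spanning with*
$$\rho=\frac{cK\sigma^2}{\ell_0}\,Q^{-Cd/(K-d+1)}.$$

**Theorem 2 (Free exploration).** *Suppose that the catalog is $\rho$-spanning with $\rho>0$, and that all click probabilities are at most $1/2$. Let $\alpha\ge0$.*

*(a) If $u=1$, then $\mathbb E R(T)=O\bigl(1+K\sqrt{(1+\alpha)d\ell T/\rho}\bigr)$.*

*(b) If $q(X,\theta_i)\ge q_0>0$ for all lists and users, then*
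$$\mathbb E R(T)=O\left(\frac{u\ell}{q_0}\Bigl(1+\frac d{\rho\gamma^2}\Bigr)+K\sqrt{\frac{(1+\alpha)d\ell mT}{\rho}}\right).$$

When $K\ge d+d\ln Q$, Theorem 1 gives $\rho=\Omega(K\sigma^2/\ell_0)$. The leading term for greedy ranking is then $\tilde O(\sqrt{dmKT}/\sigma)$. At the largest permitted $\sigma$ this is $\tilde O(d\sqrt{mKT})$, the leading term in [22].

**Theorem 3 (Lower bound).** *There is $c>0$ such that the following holds for all large $d$, all $1\le K\le(1+c)d$ and all $\alpha\in[0,1]$. Let $u=1$ and*
$$T_0=\min\Bigl\{e^{c/\alpha},\ d^{\,cd/((K-d)^++1)}\Bigr\},\qquad e^{c/0}=\infty.$$
*There is a base catalog of at most $d^2$ items with the following property. For every $0<\sigma\le d^{-90}$, with probability at least $1/2$ over the perturbation, some admissible $\theta$ with click probabilities at most $1/2$ gives*
$$\mathbb E R(T)\ge d^{-61}T-1\qquad\text{for all }T\le T_0.$$

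**Corollary 1 (Sharp threshold).** *Let $u=1$, let $K=K(d)$ be polynomially bounded, and let $\alpha=o(1/\ln d)$, for example $\alpha=0$. The following are equivalent.*

*(i) $\liminf_{d\to\infty}K/d>1$.*

*(ii) There is a polynomial $\Pi$ such that, for all large $d$ and all base catalogs and $\sigma$ satisfying Assumption 2 with $\delta=1/4$, the following holds with probability at least $3/4$. For all $T$ and all admissible $\theta$ with click probabilities at most $1/2$,*
$$\mathbb E R(T)\le\Pi(d,1/\sigma,\ln L,\ln T)\sqrt T.$$

*Proof.* Under (i) the exponent in Theorem 1 is bounded, so Theorem 2(a) gives (ii). If (i) fails, then $T_0=d^{\omega(1)}$ along a subsequence, while $\ln T_0\le d\ln d$. Theorem 3 with $\sigma=d^{-90}$ and $T=\lfloor T_0\rfloor$ then contradicts (ii). ∎

**Theorem 4 (Arbitrary fixed catalogs).** *Let $u=1$ and $\bar d=\min\{d,\ln L\}+\ell$. There is an absolute constant $C_0$ such that, under Assumption 1 alone, every $\alpha\ge C_0\ell^2(\ell+d/K)$ gives*
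$$\mathbb E R(T)=O\Bigl(\sqrt{\alpha\bar d\,dK\ell T}+d^2K\ell^2\Bigr).$$

With the smallest permitted $\alpha$, this is $\tilde O(\sqrt{d(d+K)T\min\{d,\ln L\}}+d^2K)$. Since $R(T)\le T$, the regret is also $\tilde O(d\sqrt{(d+K)T})$, uniformly in $L$.

## 4 Regret Analysis

### 4.1 Proof Outline

The analysis has four parts, one for each theorem. The supporting lemmas are in Section 4.6.

In Part 1 we show that all top sets belong to a family of $Q^{O(d)}$ candidates, however large the catalog is. The chance that a candidate has a singular value of order $\tau$ scales as $\tau^{K-d+1}$. Balancing these two quantities gives the exponent in Theorem 1.

In Part 2 we charge the regret to rounds without a click. In such a round the whole list is examined, so the smallest eigenvalue of $V_t$ grows by at least $\rho$.

In Part 3 we show that the union bound of Part 1 reflects a real obstacle. We build a catalog on which the user vector can steer the learner to any of $d^{\Omega(d)}$ lists. One of these lists is almost exactly orthogonal to the direction that reveals a better item.

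In Part 4 we use a dichotomy. If the estimate predicts an almost certain click, the sample is optimistic without any inflation. Otherwise nearly all predicted probabilities are small, and this shrinks the squared confidence radius from $\tilde O(d)$ to $\tilde O(1+d/K)$.

We use the standard Gaussian tail bounds
$$\mathbb P(\|\xi\|>\sqrt d+r)\le e^{-r^2/2},\qquad \mathbb P(\|G\|>\sqrt K+\sqrt d+r)\le e^{-r^2/2},\tag{1}$$
where $\xi\in\mathbb R^d$ and $G\in\mathbb R^{K\times d}$ have independent standard normal entries.

### 4.2 Proof of Part 1: All Top Sets Span

Let $E$ be the event that $\|\xi_j\|\le1/\sigma$ for all $j$, and that every matrix with $K$ different rows $\xi_j^\top$ has norm at most $4\sqrt{K\ell_0}$. By (1) and union bounds, $\mathbb P(E^c)\le\delta/4$. On $E$ all items have norm at most $2$.

**One direction.** Fix a unit vector $v$. Let $J_v$ consist of the $\min\{L,K+2d\}$ items with the largest scores $v^\top x_j$. Let $h$ be the largest score outside $J_v$, with $h=-\infty$ if no item is outside.

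Condition on $J_v$ and on the features of all items outside it. The vectors $\xi_j$, $j\in J_v$, are then independent. Each is a standard Gaussian conditioned on $v^\top\xi_j>b_j$, where $b_j=(h-v^\top a_j)/\sigma$. Since $b_j^+\le|v^\top\xi_j|$, the event $E$ implies
$$b_j^+\le1/\sigma\quad(j\in J_v),\qquad\sum_{j\in S}(b_j^+)^2\le16K\ell_0\quad(S\subseteq J_v,\ |S|=K).\tag{2}$$
Whether (2) holds is determined by the conditioning. We may therefore assume it when bounding the probability of an event intersected with $E$.

A standard normal conditioned to exceed $b$ has density at most $1+b^+$. The component of $\xi_j$ orthogonal to $v$ remains an independent standard Gaussian. Any unit vector $z$ has a component of length at least $1/\sqrt2$ either along $v$ or orthogonal to $v$. Hence
$$z^\top x_j\ \text{ has conditional density at most }\ \sqrt2\,(1+b_j^+)/\sigma.\tag{3}$$

**Few candidates.** Take an $\eta$-net of the unit sphere with at most $(3/\eta)^d$ points. Suppose first that $L>K+2d$. By (2) and (3), the probability that at least $2d$ items of $J_v$ have scores in $(h,h+4\eta]$ is at most $(3K)^{2d}(12\eta/\sigma^2)^{2d}$. With $\eta=c\delta\sigma^4/K^2$, these probabilities sum over the net to at most $\delta/4$.

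Outside this event, at least $K$ items of $J_v$ have scores above $h+4\eta$, for every net point $v$. On $E$, moving $v$ by at most $\eta$ changes each score by at most $2\eta$. Thus every top set lies in $J_v$ for some net point $v$. If $L\le K+2d$, this conclusion is trivial. Each $J_v$ has at most $(3K)^{2d}$ subsets of size $K$.

**Each candidate spans.** Fix such a subset $S$, a unit vector $z$ and $\tau\le1$. By (2), (3) and the arithmetic–geometric mean inequality, the vector $(z^\top x_j)_{j\in S}$ has density at most $(C\sqrt{\ell_0}/\sigma)^K$. A ball of radius $2\tau\sqrt K$ in $\mathbb R^K$ has volume at most $(9\tau)^K$. So, conditionally,
$$\mathbb P\Bigl(\sum_{j\in S}(z^\top x_j)^2\le4K\tau^2\Bigr)\le(D\tau)^K,\qquad D=C\sqrt{\ell_0}/\sigma\ge1.\tag{4}$$

The sphere has a $(\tau/2)$-net with at most $2d(5/\tau)^{d-1}$ points [17, Proposition 2.1]. If $E$ holds and $\lambda_{\min}(\sum_{j\in S}x_jx_j^\top)\le K\tau^2$, then the event in (4) occurs at some point $z$ of this net. A union bound over $v$, $S$ and $z$ bounds the probability of this by
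$$(3/\eta)^d(3K)^{2d}\,2d\,(5D)^{d-1}(D\tau)^{K-d+1}\le Q^{C_1d}(D\tau)^{K-d+1}$$
for an absolute constant $C_1$. Choose $\tau=D^{-1}Q^{-(C_1+3)d/(K-d+1)}$. The bound is then at most $Q^{-3}\le\delta/4$. Theorem 1 follows with $\rho=K\tau^2$. ∎

### 4.3 Proof of Part 2: Free Exploration

Let $u=1$ and $\beta=2\sqrt{d\ell}+\sqrt\alpha(\sqrt d+\sqrt{2\ell})$. By Lemma 1 and (1), in each round $\|\tilde\theta_t-\theta\|_{V_t}\le\beta$ except with probability $O(1/T)$. The exceptions cost $O(1)$ in total.

Let $n_t$ be the number of rounds before $t$ with no click. A whole top set was examined in each of them, so $\lambda_{\min}(V_t)\ge1+\rho n_t$.

Let $w_1\ge\dots\ge w_K$ be the click probabilities in $X_t$, and let $w_1^*\ge\dots\ge w_K^*$ be those in an optimal list $X^*$. Each score is within $2\|\tilde\theta_t-\theta\|$ of the corresponding click probability. Hence $0\le w_k^*-w_k\le4\|\tilde\theta_t-\theta\|$. Since $w_k\le1/2$,
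$$q(X_t,\theta)-q(X^*,\theta)=q(X_t,\theta)\Bigl(1-\prod_k\Bigl(1-\frac{w_k^*-w_k}{1-w_k}\Bigr)\Bigr)\le q(X_t,\theta)\min\Bigl\{1,\frac{8K\beta}{\sqrt{\rho n_t}}\Bigr\}.$$
The factor $q(X_t,\theta)$ is the conditional probability that $n_t$ increases in this round. Therefore
$$\mathbb E R(T)\le O(1)+\sum_{n=1}^T\frac{8K\beta}{\sqrt{\rho n}}\le O(1)+16K\beta\sqrt{T/\rho},$$
which proves (a).

For (b), apply Lemma 1 to every user and every true cluster. All these bounds hold with probability at least $1-1/T$. Then no edge inside a cluster is ever deleted. An edge between clusters is deleted once both radii are below $\gamma/4$. This holds once both users have had $n_0=\lceil64d\ell/(\rho\gamma^2)\rceil$ rounds without a click.

Each round is such a round for a given user with conditional probability at least $q_0/u$. By a Chernoff bound, with probability $1-O(1/T)$ the components equal the clusters after $O(u(n_0+\ell)/q_0)$ rounds. From then on, apply the argument for (a) to each cluster. If cluster $j$ is served $T_j$ times, then $\sum_j\sqrt{T_j}\le\sqrt{mT}$, which proves (b). ∎

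### 4.4 Proof of Part 3: The Lower Bound

We take $T=\lfloor T_0\rfloor$ and bound the regret at every horizon up to $T$. We may assume $T\ge d$, since otherwise the claim is trivial. Note that $\ell\le d^2$.

**The base catalog.** Define
$$(n,P,F)=\begin{cases}(0,\ K-1,\ 1)&\text{if }K<d,\\ (\lfloor(d-2)/3\rfloor,\ d-2-n,\ K-d+2)&\text{if }K\ge d.\end{cases}$$
In both cases $K=P+n+F$, $P\ge2n$ and $P+n+2\le d$. Choose mutually orthogonal vectors $e_0,\dots,e_P$ of length $1/4$ and $f_0,\dots,f_n$ of length $1$. Put
$$p=d^{-2},\quad\kappa_1=d^{-8},\quad\kappa_2=d^{-22},\quad\kappa_3=d^{-59},\quad\omega=\frac1{512d^2},\quad N=8\sqrt{n+1}.$$
Let $\mathcal A=\{\pm(1+j/d):1\le j\le d\}$. For $b\in\mathcal A$ let $t_b=(14+b)/16\in[3/4,1]$. Different symbols satisfy $(t_b-t_{b'})^2\ge2\omega$. The base items are:

- *guides* $\frac54e_0+e_i$ (positive) and $\frac54e_0-e_i$ (negative), for $1\le i\le P$;
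- *options* $(i,b)$, for $1\le i\le n$ and $b\in\mathcal A$, with features
$$e_0+\kappa_1(2t_be_{2i-1}-t_b^2e_0-e_{2i})+\kappa_2(f_i-bf_0);$$
- $F$ *fillers*, each equal to $e_0$;
- one *hidden item* $e_0+\kappa_3(f_0-e_0/(pN))$.

For large $d$ there are at most $d^2$ items, all of norm at most $1$. With probability $1-o(1)$, every perturbation $\sigma\xi_j$ has norm at most $\sigma d\le d^{-89}$. We work on this event.

**The user vectors.** For a word $s\in\mathcal A^n$, put
$$N_s=\Bigl(1+\sum_is_i^2\Bigr)^{1/2}\in[\sqrt{n+1},2\sqrt{n+1}],\qquad\zeta_s=\frac{f_0+\sum_is_if_i}{N_s}.$$
Let $\theta$ be the sum of $\zeta_s/2$ and the vector in the span of the $e_i$ determined by
$$e_{2i-1}^\top\theta=pt_{s_i},\qquad e_{2i}^\top\theta=p(t_{s_i}^2-\omega)\qquad(1\le i\le n),$$
and by $e_i^\top\theta=p$ for all other $i$, including $i=0$. All values $e_i^\top\theta$ lie in $[p/2,p]$. For large $d$, $\|\theta\|\le1$ and all click probabilities lie in $[p/5,3p]$. So $\theta$ is admissible, and every list gets no click with probability at least $1/2$.

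The *trap* $S_s$ consists of the positive guides, the options $(i,s_i)$ and the fillers. Before perturbation, a filler has click probability $p$, and the hidden item has click probability at least $p+\kappa_3/N$. Swapping a filler for the hidden item shows that each round spent on $S_s$ has regret at least $\kappa_3/(4N)$.

For any vector $v$, write $r_i(v)=(f_i-s_if_0)^\top v$. The identity $\zeta_s^\top v=N_sf_0^\top v+N_s^{-1}\sum_is_ir_i(v)$ gives
$$|f_0^\top v|\le\frac{|\zeta_s^\top v|+2d\max_i|r_i(v)|}{\sqrt{n+1}},\tag{5}$$
where the maximum is $0$ if $n=0$.

**Step 1: a trap with an almost invisible direction.** Form a matrix $A$ whose rows are the perturbed positive guides, the perturbed options $(i,s_i)$ and one more vector. This last row is the perturbed filler if $K<d$, and the unperturbed vector $e_0$ if $K\ge d$. The unperturbed version $A_0$ has independent rows and satisfies $A_0\zeta_s=0$.

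Let $v$ lie in the row space of $A_0$, and put $M=\|A_0v\|$. Reading off the rows in turn gives $e_i^\top v=O(M)$ and $r_i(v)=O(M/\kappa_2)$. Since $\zeta_s^\top v=0$, inequality (5) gives $\|v\|=O(d^{3/2}M/\kappa_2)$. Hence the smallest singular value of $A_0$ is at least $\kappa_2/d^2$.

Also $\|A-A_0\|\le\sigma d^2$. So the distance from $\zeta_s$ to $\ker A$ is at most $2\sigma d^4/\kappa_2$. The normalized projection $z_s$ of $\zeta_s$ onto $\ker A$ therefore satisfies
$$\|z_s-\zeta_s\|\le d^{-60}.\tag{6}$$

If $K<d$, then $z_s$ is orthogonal to every item of $S_s$. If $K\ge d$, the vectors $z_s$ do not depend on the fillers' perturbations, and a filler $x_j$ has $x_j^\top z_s=\sigma\xi_j^\top z_s$. Condition on the other perturbations and apply Lemma 3. For small $c$ its hypothesis on $F$ holds, and $T\le d^{n/F}$.

In both cases, with probability at least $1/2$ overall, there is a word $s$ with
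$$|x^\top z_s|\le\sigma/T\qquad\text{for all }x\in S_s.\tag{7}$$
Fix this word and its user vector, and drop the subscript $s$ from $S_s$, $z_s$ and $\zeta_s$. By (6), $|x^\top z|=O(\kappa_2)$ for every item, and $|x^\top z|=O(\kappa_3)$ for the hidden item.

**Step 2: a good event for the learner.** Call round $t$ *$\eta$-accurate* if $|x^\top(\tilde\theta_t-\theta)|\le\eta$ for all $x\in X_t$. Put $\eta_1=d^{-5}$ and $\eta_2=d^{-24}$. We claim that with probability at least $1/2$:

- (G1) $\|\hat\theta_t-\theta\|_{V_t}$ and $\|\tilde\theta_t-\theta\|_{V_t}$ are at most $d^2-1$ for all $t\le T$;
- (G2) $|z^\top(\tilde\theta_t-\hat\theta_t)|\le1/200$ for all $t\le T$;
- (G3) at most $d^{18}$ rounds are not $\eta_1$-accurate, and at most $d^{56}$ are not $\eta_2$-accurate.

By Lemma 1 and (1), (G1) fails with probability at most $1/4$. The variable in (G2) is conditionally Gaussian with variance at most $\alpha$. Since $T\le e^{c/\alpha}$, (G2) fails with probability at most $2/T$ when $c$ is small.

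Under (G1), a round that is not $\eta$-accurate lists an item with $\|x\|_{V_t^{-1}}>\eta/d^2$. Any listed item is examined with probability at least $1/2$. By Lemma 2, the expected number of rounds listing such an item is at most $4d^7/\eta^2$. Markov's inequality shows that (G3) adds at most $8/d$ to the failure probability. This proves the claim.

Assume (G1)–(G3) from now on. Then $\|\hat\theta_t\|,\|\tilde\theta_t\|\le d^2$, so the perturbation changes each score by at most $d^{-87}$.

**Step 3: the list in an $\eta_1$-accurate round.** Write $v=\tilde\theta_t$. Every item other than a guide has score $e_0^\top v+O(d^{-6})$ and click probability $p+O(d^{-8})$. Since $K>P$, the list contains either such an item or both guides of some pair. In either case, accuracy gives $e_0^\top v=p+O(\eta_1)$.

Consequently, the higher-scoring guide of each pair has score at least $\frac54p-O(\eta_1)$, and every non-guide has score $p+O(\eta_1)$. Together these are at least $K$ items. A listed negative guide would have score at most $\frac34p+O(\eta_1)$ by accuracy, so no negative guide is listed.

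The list therefore contains a non-guide. It must then contain the higher-scoring guide of every pair, and this guide is the positive one. Accuracy now gives $e_i^\top(v-\theta)=O(\eta_1)$ for all $0\le i\le P$. Option $(i,b)$ thus has score
$$e_0^\top v+\kappa_1p\bigl(\omega-(t_b-t_{s_i})^2\bigr)+O(\kappa_1\eta_1+\kappa_2d^2).$$
The middle term is positive exactly when $b=s_i$. Its magnitude is at least $\kappa_1p\omega=d^{-12}/512$, while the error is $O(d^{-13})$. The fillers and the hidden item have scores $e_0^\top v+O(d^{-55})$.

So the list consists of the positive guides, the options $(i,s_i)$, and $F$ items chosen from the fillers and the hidden item.

**Step 4: every $\eta_2$-accurate round shows $S$.** We use induction on $t$. If the statement holds before round $t$, the hidden item has been listed at most $d^{56}$ times. The normal equations read $\hat\theta_t=\sum x(y-x^\top\hat\theta_t)$, with the sum over past observations. By (G3), Step 3 and (7),
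$$|z^\top\hat\theta_t|\le3d^2\sum|z^\top x|=O\bigl(d^2(Kd^{18}\kappa_2+d^{56}\kappa_3+K\sigma)\bigr)=O(1/d).$$
With (G2) and (6), this gives $|\zeta^\top v|\le1/200+O(1/d)$.

Now let round $t$ be $\eta_2$-accurate. By Step 3 the list contains a filler or the hidden item, so $e_0^\top v=p+O(\eta_2)$. The positive guides then give $e_i^\top(v-\theta)=O(\eta_2)$ for all $i$. Since $r_i(\theta)=0$, the listed options give $r_i(v)=O(\eta_2/\kappa_2)=O(d^{-2})$. By (5), $|f_0^\top v|\le1/(4N)$.

The score of the hidden item minus that of any filler is therefore
$$\kappa_3\Bigl(f_0^\top v-\frac{e_0^\top v}{pN}\Bigr)+O(d^{-87})\le-\frac{\kappa_3}{2N}+O(d^{-87})<0.$$
So the list is $S$, which completes the induction.

With probability at least $1/2$, the learner thus shows $S$ in all but $d^{56}$ rounds. For every $T'\le T$,
$$\mathbb E R(T')\ge\frac{\kappa_3}{8N}(T'-d^{56})^+\ge d^{-61}T'-1.\qquad∎$$

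### 4.5 Proof of Part 4: Arbitrary Fixed Catalogs

Let $\varphi(r)=-\ln(1-[r])\in[0,\infty]$ and
$$\Psi(v)=\max_X\sum_{x\in X}\varphi(x^\top v)=-\ln\min_Xq(X,v).$$
The function $\varphi$ is convex and nondecreasing. So $\Psi$ is convex, and sorting by $x^\top v$ attains the maximum.

Call round $t$ *low* if $\Psi(\hat\theta_t)<\ell$, and *high* otherwise. Take $C_0$ from Lemma 5. By Lemmas 1 and 5, outside a set of histories of probability $O(1/T)$, we have $\|\hat\theta_t-\theta\|_{V_t}\le2\sqrt{d\ell}$. Outside the same set, low rounds also satisfy $\|\hat\theta_t-\theta\|_{V_t}\le\sqrt\alpha$. Condition on a history with these properties.

**Optimism.** Put $\theta^\circ=\theta$ in a low round and $\theta^\circ=\hat\theta_t$ in a high round. Call a sample $v$ *optimistic* if $\Psi(v)\ge\Psi(\theta^\circ)$.

The non-optimistic vectors form a convex set that does not contain $\theta^\circ$. This set is disjoint from some open half-space whose boundary passes through $\theta^\circ$. Since $\|\theta^\circ-\hat\theta_t\|_{V_t}\le\sqrt\alpha$, the sample is optimistic with probability at least $\mathbb P(\mathcal N(0,1)>1)>0.15$.

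Call $v$ *typical* if $|x^\top(v-\hat\theta_t)|\le C\sqrt{\alpha\bar d}\,\|x\|_{V_t^{-1}}$ for all items. By (1), or by a union bound over the items, this fails with probability at most $1/(20T)$ for a suitable $C$.

Let $v'$ be an independent sample conditioned to be typical and optimistic, and let $X'$ be its list. For every nonnegative function $W$ of the list,
$$\mathbb E\,W(X')\le10\,\mathbb E\,W(X_t).\tag{8}$$

**Regret of one round.** Put $\beta_1=\sqrt\alpha+C\sqrt{\alpha\bar d}$ and $\beta_2=\beta_1+2\sqrt{d\ell}$. We apply Lemma 4 with the true click probabilities as $w$. Let $W_t(X)$ be its quantity $W$ for the error bounds $\min\{1,\beta_1\|x\|_{V_t^{-1}}\}$. Let $W_t'(X)$ be its quantity $W'$ for the error bounds $\min\{1,\beta_2\|x\|_{V_t^{-1}}\}$.

Suppose that $\tilde\theta_t$ is typical. The choice of $X_t$ gives $q(X_t,\tilde\theta_t)\le q(X',\tilde\theta_t)$. In a low round, Lemma 4(a) yields
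$$q(X_t,\theta)\le q(X',v')+2W_t(X')+W_t(X_t),$$
and optimism gives $q(X',v')\le\min_Xq(X,\theta)$. In a high round, Lemma 4(b) yields
$$\begin{aligned}q(X_t,\theta)&\le2q(X',\tilde\theta_t)+W_t'(X_t)\\&\le4q(X',\theta)+4W_t'(X')+W_t'(X_t)\\&\le8q(X',v')+8W_t'(X')+W_t'(X_t),\end{aligned}$$
and optimism gives $q(X',v')\le e^{-\ell}\le1/T$. With (8),
$$\mathbb E R(T)\le C+C\,\mathbb E\sum_t\bigl(W_t(X_t)+W_t'(X_t)\bigr).$$

**Summation.** The weights $\pi_k$ in Lemma 4 are examination probabilities, so in expectation we may replace them by examination indicators. Let $Z_t$ be as in Lemma 2. At most $2d\ell$ rounds have $Z_t>1$, and they contribute $O(Kd\ell)$. The other rounds contribute three terms.

- The term $W_t$ contributes at most $\beta_1\sqrt{KZ_t}$ per round. By Cauchy–Schwarz and Lemma 2, the total is $O(\beta_1\sqrt{dK\ell T})$.
- The sum in $W_t'$ contributes at most $\beta_2\sqrt{B_tZ_t}$ per round, where $B_t$ counts the examined items with click probability above $1/2$. A round has at most one click, so $\mathbb E B_t\le2$. The expected total is $O(\beta_2\sqrt{d\ell T})$.
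- If position $k^*$ is examined, then $Z_t>1/(16K\beta_2^2)$. By Lemma 2 this happens in $O(\beta_2^2dK\ell)$ rounds.

Put $\Lambda=\alpha\bar d\,dK\ell$. Since $d\ell\le\alpha K$, these bounds add up to $O(\sqrt{\Lambda T}+\Lambda+d^2K\ell^2)$. Finally, $R(T)\le T$ and $\min\{T,\Lambda\}\le\sqrt{\Lambda T}$, which proves Theorem 4. ∎

### 4.6 Technical Lemmas

**Lemma 1 (Confidence ellipsoid [1, Theorem 2]).** *Consider adaptively chosen features with $\{0,1\}$ outcomes of conditional mean $x^\top\theta$, where $\|\theta\|\le1$. Let $V=I+\sum xx^\top$ and $\hat\theta=V^{-1}\sum xy$. With probability at least $1-\delta'$, at all times,*
$$\|\hat\theta-\theta\|_V\le1+\tfrac12\sqrt{\ln\det V+2\ln(1/\delta')}.$$

Within $T$ rounds we have $\ln\det V\le d\ln(1+4KT)\le d\ell$. We always take $\delta'=e^{-\ell}$, so the radius is at most $2\sqrt{d\ell}$.

**Lemma 2 (Elliptical potential).** *Let $u=1$, and let $Z_t$ be the sum of $\|x\|^2_{V_t^{-1}}$ over the items examined in round $t$. Then $\sum_{t\le T}\min\{1,Z_t\}\le2d\ell$.*

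*Proof.* We have $\det V_{t+1}\ge(1+Z_t)\det V_t$ and $\min\{1,Z_t\}\le2\ln(1+Z_t)$. Sum over $t$. ∎

**Lemma 3 (An almost orthogonal word).** *There is $c_1>0$ such that the following holds for large $d$, $d/4\le n\le d$ and $1\le F\le c_1n$. Let $z_s$, $s\in\mathcal A^n$, be fixed unit vectors satisfying (6), and let $\xi_1,\dots,\xi_F$ be independent standard Gaussian vectors. With probability at least $3/4$, some word $s$ has $\max_j|\xi_j^\top z_s|\le\varepsilon$, where $\varepsilon=d^{-n/F}$.*

*Proof.* Let $Y$ count these words. Each word qualifies with the same probability, which is at least $(2\varepsilon e^{-\varepsilon^2/2}/\sqrt{2\pi})^F$. So $\mathbb E Y\ge2^n(0.7)^F$, which tends to infinity.

Let $s,s'$ be independent uniform words. Let $\Delta$ be the sine of the angle between $z_s$ and $z_{s'}$, and define $\Delta_0$ in the same way from $\zeta_s$ and $\zeta_{s'}$. The pair $(\xi_j^\top z_s,\xi_j^\top z_{s'})$ has density at most $1/(2\pi\Delta)$. Hence
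$$\frac{\mathbb E Y^2}{(\mathbb E Y)^2}\le\frac1{\mathbb E Y}+e^{F\varepsilon^2}\,\mathbb E[\Delta^{-F};s\ne s'],\tag{9}$$
and $F\varepsilon^2\le1/d$.

If $s\ne s'$, the vectors $(1,s)$ and $(1,s')$ have a $2\times2$ minor of magnitude at least $1/d$. So $\Delta_0\ge1/(5d^2)$. By (6), $|\Delta-\Delta_0|\le2d^{-60}$, and therefore $\Delta^{-F}=(1+o(1))\Delta_0^{-F}$.

Put $r=\zeta_s^\top\zeta_{s'}$. Given the magnitudes of the symbols, $r$ is a constant of size at most $1/n$ plus a sum of independent signs with coefficients at most $4/n$. Hoeffding's inequality gives
$$\mathbb P(|r|>1/n+t)\le2e^{-nt^2/32}.$$
On $\{|r|\le1/2\}$ we have $\Delta_0^{-F}\le e^{Fr^2}$, whose mean is at most $1.1$ when $c_1$ is small. The event $\{|r|>1/2\}$ has probability $e^{-\Omega(n)}$.

To control the contribution of this last event, we show that
$$\mathbb P(\Delta_0\le\tau)\le(C_2\tau)^{n/2}\qquad(1/d\le\tau\le1)\tag{10}$$
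for an absolute constant $C_2\ge1$. If $\Delta_0\le\tau$, then $\|s'-ts\|\le3\tau\sqrt n$ for some $|t|\le2$. Rounding $t$ to one of at most $5/\tau$ multiples of $\tau$ gives $\|s'-ts\|\le5\tau\sqrt n$. At least $3n/4$ coordinates then satisfy $|s_i'-ts_i|\le10\tau$. Given $s$ and a fixed $t$, these coordinate events are independent, and each has probability at most $11\tau$. The total probability is at most $(5/\tau)2^n(11\tau)^{3n/4}$, which proves (10).

Now split the range of $\Delta_0$ at the points $2^{-j}/C_2$, and use $\Delta_0\ge1/(5d^2)$ below $1/d$. For $F\le n/16$,
$$\mathbb E[\Delta_0^{-2F};s\ne s']\le C_2^{2F}+(2C_2)^{2F}\sum_{j\ge0}2^{j(2F-n/2)}+(5d^2)^{2F}(C_2/d)^{n/2}\le C^F.$$
By Cauchy–Schwarz, the event $\{|r|>1/2\}$ contributes at most $C^{F/2}e^{-\Omega(n)}$, which is $o(1)$ for small $c_1$. So the ratio in (9) is at most $1.1+o(1)$, and $\mathbb P(Y>0)\ge(\mathbb E Y)^2/\mathbb E Y^2\ge3/4$. ∎

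**Lemma 4 (Perturbing a cascade).** *Let $w,w'\in[0,1]^K$ satisfy $|w_k-w_k'|\le\varepsilon_k$. Put $q=\prod_k(1-w_k)$, $q'=\prod_k(1-w_k')$ and $\pi_k=\prod_{i<k}(1-w_i)$. Let $k^*$ be the first $k$ with $\sum_{i\le k}\varepsilon_i>1/4$, or $K+1$ if there is none. Define*
$$W=\sum_k\pi_k\varepsilon_k,\qquad W'=\sum_{k:\,w_k>1/2}\pi_k\varepsilon_k+\pi_{k^*}\mathbb I\{k^*\le K\}.$$
*Then (a) $|q-q'|\le W$, and (b) $q\le2q'+W'$ and $q'\le2q+2W'$.*

*Proof.* The products $h_k=\prod_{i\le k}(1-w_i)\prod_{i>k}(1-w_i')$ satisfy $h_0=q'$, $h_K=q$ and $|h_k-h_{k-1}|\le\pi_k|w_k-w_k'|$. This gives (a).

For (b), put $w_k''=w_k$ if $k<k^*$ and $w_k\le1/2$, and $w_k''=w_k'$ otherwise. Let $q''=\prod_k(1-w_k'')$. Telescope between $w$ and $w''$ over the positions $k<k^*$. The remaining difference is at most $\pi_{k^*}\mathbb I\{k^*\le K\}$, so $|q-q''|\le W'$.

Wherever $w_k''\ne w_k'$, the ratio $(1-w_k')/(1-w_k'')$ lies in $[1-2\varepsilon_k,1+2\varepsilon_k]$. These $\varepsilon_k$ sum to at most $1/4$. Hence $q''/2\le q'\le2q''$, and (b) follows. ∎

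**Lemma 5 (A smaller confidence radius).** *Let $u=1$. There is an absolute constant $C_0$ such that, with probability at least $1-1/T$, every round $t\le T$ with $\Psi(\hat\theta_t)<\ell$ satisfies*
$$\|\hat\theta_t-\theta\|^2_{V_t}\le C_0\ell^2(\ell+d/K).$$

*Proof.* Number the observations $(x^{(j)},y_j)$ in order of examination. There are at most $KT$ of them. The $j$-th item is determined before $y_j$ is drawn, and $y_j$ is Bernoulli with mean $w_j=\theta^\top x^{(j)}$.

The estimate $\hat\theta_t$ minimizes the quadratic $J(v)=\|v\|^2+\sum_j(y_j-v^\top x^{(j)})^2$, where the sum is over the observations before round $t$. In particular $\|\hat\theta_t\|^2\le J(0)\le T$. Projecting a prediction onto $[0,1]$ cannot increase its loss. So, with $g_j=[\hat\theta_t^\top x^{(j)}]$,
$$\|\hat\theta_t-\theta\|_{V_t}^2=J(\theta)-J(\hat\theta_t)\le1+\sum_j\bigl((y_j-w_j)^2-(y_j-g_j)^2\bigr).\tag{11}$$

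Split $[0,1]$ into the $O(\ell)$ layers $[0,b_0],[b_0,2b_0],\dots,[1/2,1]$, where $b_0$ is the largest power of two not exceeding $1/K$. Write $r^I$ for the projection of $r$ onto a layer $I$. Since $(y-w)^2-(y-g)^2=2\int_w^g(y-r)\,dr$, the sum in (11) equals
$$\sum_I\sum_j\bigl((y_j-w_j^I)^2-(y_j-g_j^I)^2\bigr).$$

Fix a layer $I$ with upper endpoint $b$. Let $h_j\in I$ be determined before $y_j$ is drawn. Put $a=h_j-w_j^I$ and $U_j=(y_j-w_j^I)^2-(y_j-h_j)^2$. The conditional mean of $U_j$ is $-\mu$, where $\mu=a^2+2|a||w_j-w_j^I|$. Its centered value $2a(y_j-w_j)$ has magnitude at most $2b$, and variance at most
$$4a^2w_j\le4a^2(b+|w_j-w_j^I|)\le4b\mu.$$
Using $e^r\le1+r+r^2$ for $|r|\le1$, we find that $e^{U_j/(4b)}$ has conditional mean at most $1$. Let $\mathcal H$ be a finite family of such sequences $h$. By Ville's maximal inequality, with probability at least $1-\delta'$, all partial sums for all members of $\mathcal H$ satisfy
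$$\sum_jU_j\le4b\ln(|\mathcal H|/\delta').\tag{12}$$
Take $1/\delta'$ to be $T$ times the number of layers. It suffices to choose $\mathcal H$ so that it approximates $(g_j^I)$ within $1/(KT)$, because this changes the sum by at most $2$.

*Layers with $b\le2\ell/K$.* Use the sequences $(v^\top x^{(j)})^I$, where $v$ ranges over a $1/(2KT)$-net of the ball of radius $\sqrt T$. Then $\ln|\mathcal H|=O(d\ell)$. By (12) and geometric summation, these layers contribute $O(\ell^2d/K+\ell)$ in total.

*Layers with $b>2\ell/K$.* Here $I=[b/2,b]$. Since $\varphi(r)\ge[r]$ and $\Psi(\hat\theta_t)<\ell$, fewer than $2\ell/b$ catalog items have predictions above $b/2$. All other items have $g_j^I=b/2$.

Describe each exceptional item that has been examined by the index of its first examination, together with a value on a grid in $I$ of mesh $1/(KT)$. Every fixed description of this kind defines a sequence whose $j$-th term is known before $y_j$ is drawn. The number of descriptions satisfies $\ln|\mathcal H|=O(\ell^2/b)$. By (12), each such layer contributes $O(\ell^2)$.

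Summing over the layers in (11) gives $O(\ell^3+\ell^2d/K)$. ∎

## 5 Conclusion

On a once-perturbed catalog with click probabilities at most $1/2$, greedy ranking has a polynomial regret guarantee for all user vectors exactly when the list is longer than the dimension by a constant factor. In that range, the eigenvalue growth assumed in [22] can be proved, counted in rounds without a click. Closer to $K=d$, lists still span the feature space but can hide a better item for a superpolynomial time. On unperturbed catalogs, lists of length $d$ already let single-user linear Thompson sampling work with polylogarithmic inflation.

Two questions remain open. For $K\ge d$, our lower bound chooses the user vector after the perturbation. We do not know whether the threshold moves closer to $d$ when the user vector is fixed first. We also do not know whether the variance $1+d/K$ in Theorem 4 is necessary for short lists.
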